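\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\let\Pr\relax
\DeclareMathOperator\Pr{\mathbb{P}}
\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\var{var}
\DeclareMathOperator\cov{cov}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\diag{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HitT}{\mathrm{HitT}}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}

\title{\textbf{A Brownian Approximation for the Visit Counts of Finite State Markov Chains and its Applications to Markovian Bandits}}
\author{Claude}
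\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We couple the visit counts $N_k(y)$ of an arbitrary irreducible Markov chain on a finite set $S$ with a Brownian motion $W$ in $\R^S$. With probability $1-\delta$, at all times $k$ and all states $y$, the difference between $N_k(y)/\pi(y)$ and $k + W_k(y)$ is at most a universal constant times $H \log^{9/2}(k|S|/\delta)$, where $\pi$ is the stationary distribution and $H$ is the maximum hitting time. The chain may be irreversible or periodic, and its limiting covariance may be degenerate. For every chain an error of order $H$ is unavoidable. As applications we obtain Gaussian formulas for uniform laws of large numbers and for multiple cover times, and we identify an approximately best Markovian arm for all reward functions at once.
\end{abstract}

\section{Introduction}

Fix an irreducible transition probability matrix $P$ on a finite set $S$ with at least two elements, write $\pi$ for its stationary distribution, and run the chain $X_1, X_2, \ldots$ from any initial distribution. Every sum $\sum_{j=1}^k f(X_j)$ is a linear function of the visit counts,
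\[
N_k(y) = \sum_{j=1}^k \one\{X_j = y\}, \quad y \in S.
\]
Almost surely $N_k(y)/k \to \pi(y)$, and there is a centered Gaussian vector $\eta$ such that,
\[
\frac{1}{\sqrt k}\left(\frac{N_k(y)}{\pi(y)} - k\right)_{y \in S} \stackrel{d}{\to} (\eta(y))_{y \in S}, ~\text{as}~ k \to \infty.
\]
These limits are taken with the chain held fixed. When the state space is large and the trajectory is finite, one needs to know when the Gaussian description becomes valid, and how large its error is.

In~\cite{Moulos20} it is shown that the maximum expected hitting time of a state, $\HitT(P)$, gives finite-sample control under irreducibility alone. Namely, for $f : S \to [a,b]$ the sum $\sum_{j=1}^k f(X_j)$ is sub-Gaussian around its mean, with variance proxy $k (b-a)^2 \HitT(P)^2/4$. This is a tail bound for one function, and it does not see the true variance. We prove that the same parameter governs the error in the central limit theorem for the entire process of visit counts. Theorem~\ref{thm:main} constructs a Brownian motion $W$, with $W_1$ distributed as $\eta$, such that with probability at least $1-\delta$,
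\begin{equation}\label{eqn:main}
\left|\frac{N_k(y)}{\pi(y)} - k - W_k(y)\right| \le C_0 \HitT(P) \log^{9/2} \frac{k|S|}{\delta}, ~\text{for all}~ k \ge 1 ~\text{and}~ y \in S,
\end{equation}
where $C_0$ is a universal constant. One coupling thus approximates the partial sums of all functions $f$, with their exact limiting covariances. Theorem~\ref{thm:lower} shows that the factor $\HitT(P)$ is of the right order for each individual chain.

Couplings of this kind go back to~\cite{KMT75}, where a random walk is approximated by a Brownian motion with a logarithmic error. Vector versions are given in~\cite{Einmahl89,Zaitsev98}, with constants that grow polynomially with the dimension in the latter work. The logarithmic rate is established in~\cite{MR15} for a bounded function of a geometrically ergodic chain, and in~\cite{BS22} for vector-valued regenerative processes, which include the visit counts of a fixed finite chain. These results have a smaller power of the logarithm than~\eqref{eqn:main}, but their constants depend on the chain in an unspecified way. The explicit bounds in~\cite{PYZ24} are polynomial in the dimension, and they require a minorization condition and a lower bound on the covariance. Powers of the dimension also appear in the couplings of~\cite{Zhai18,EMZ20,CMU22}. A logarithmic dependence on the dimension is available for probabilities of rectangles, see~\cite{CCKK26,SS26}, but such bounds do not couple the vectors themselves.

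The closest precedent for~\eqref{eqn:main} comes from isomorphism theorems. For a reversible chain in continuous time, the Ray--Knight theorem of~\cite{EKMRS00} relates the local times to the square of a shifted Gaussian free field. Expanding the square gives a Gaussian approximation at a single inverse local time, with an error of order at most $\HitT(P) \log |S|$. This identity underlies the characterization of cover and blanket times in~\cite{DLP12}. Without reversibility the squared Gaussian field is replaced by a permanental field~\cite{EK09}, and that argument no longer produces a Gaussian vector. To our knowledge, no Gaussian coupling with error $\HitT(P)$ times a polylogarithm was known for general chains, even at a single time.

Our proof cuts the trajectory into excursions. An excursion may visit a large part of $S$, so estimates based on its Euclidean norm lose a power of $|S|$. We instead embed it in a continuous martingale, and prove a coupling theorem that only involves the \emph{operator norm} of the quadratic variation. A Euclidean factorization of the matrix of hitting times supplies coordinates in which this norm is small. Several ingredients are borrowed. Martingale embeddings were applied to high-dimensional central limit theorems in~\cite{EMZ20}. Completing a random variance to a deterministic one is a classical device, see~\cite{Bolthausen82}, and using the summands that are already Gaussian to smooth the others is Lindeberg's idea, applied to couplings in~\cite{Zhai18}. The factorization uses the random ordering of states from~\cite{Matthews88}. A second coupling converts excursion time to real time, as in~\cite{MR15}.

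We give three applications. The expected uniform deviation over any class of functions equals its Gaussian counterpart up to a term of order $\HitT(P)/k$, ignoring logarithms. The time needed to visit each state many times, of the kind estimated in~\cite{CDL21}, is described by the maximum of $\eta$ without any reversibility. Finally, in the Markovian bandit model we find an approximately best arm when the reward function is chosen only after the samples have been collected.

Throughout, $C$ is a universal constant that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the positive semidefinite order, and $\|v\|_A = \sqrt{v^\top A v}$. Brownian motions are centered and start at zero. Probability spaces are enlarged when needed, and couplings that share a marginal are glued along it.

\section{A Gaussian Coupling for Sums of Embedded Vectors}

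Call $(\xi, Q)$ an \emph{embedded pair} in $\R^D$ if there is a continuous martingale $M$ in $\R^D$, started at zero and bounded in $L^2$, with terminal value $M_\infty = \xi$ and quadratic covariation matrix $[M]_\infty = Q$. In this case $\xi$ is centered and has covariance $\E Q$. Linear images and independent sums of embedded pairs are again embedded pairs.

We compare positive semidefinite matrices through their standard deviations,
\[
\rho(A,B) = \sup_{|v|=1} \big|\, \|v\|_A - \|v\|_B \,\big|.
\]
This is a metric, and $\rho(A,B)^2 \le \|A-B\|$. The first lemma turns a bound on $\rho$ into a coupling that is good in every direction. It combines the minimax theorem with the optimal map of~\cite{OP82}, read in its eigenbasis as in~\cite{FC95}.

\begin{lemma}\label{lem:gauss}
There is a centered jointly Gaussian pair $(U,V)$ with $\cov(U) = A$, $\cov(V) = B$ and $\cov(U-V) \preceq \rho(A,B)^2 I$. Its law can be chosen measurably in $(A,B)$.
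\end{lemma}
\begin{proof}
Adding $\epsilon I$ to both matrices does not increase $\rho$, so by compactness we may assume that they are invertible. The possible values of $\cov(U-V)$ form a compact convex set. By the minimax theorem and continuity, it suffices to find, for each positive definite $\Theta$ of trace one, a coupling with $\tr(\Theta \cov(U-V)) \le \rho(A,B)^2$.

Let $A' = \Theta^{1/2} A \Theta^{1/2}$ and $B' = \Theta^{1/2} B \Theta^{1/2}$. The positive definite matrix,
\[
T = A'^{-1/2} \big(A'^{1/2} B' A'^{1/2}\big)^{1/2} A'^{-1/2},
\]
satisfies $T A' T = B'$. Take $U \sim N(0,A)$ and $V = \Theta^{-1/2} T \Theta^{1/2} U$, so that $V \sim N(0,B)$. Let $(e_i)$ be an orthonormal eigenbasis of $T$, and put $w_i = \Theta^{1/2} e_i$. Then $\sum_i w_i w_i^\top = \Theta$, and $\ip{w_i}{V}$ is a positive multiple of $\ip{w_i}{U}$. Therefore,
\[
\tr(\Theta \cov(U-V)) = \sum_i \E \ip{w_i}{U-V}^2 = \sum_i \big(\|w_i\|_A - \|w_i\|_B\big)^2 \le \rho(A,B)^2.
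\]
The admissible joint covariances form a nonempty compact convex set, whose graph in $(A,B)$ is closed. Its element of least Frobenius norm is a measurable choice.
\end{proof}

We will use the following consequence of Lieb's concavity theorem, see Section 2 of~\cite{Tropp11}. Let $Y_k$ be adapted and $A_k$ predictable symmetric $D \times D$ matrices, with $\E[e^{Y_k} \mid \calF_{k-1}] \preceq I + A_k$. Then $\tr \exp\{\sum_{j \le k} (Y_j - A_j)\}$ is a supermartingale, and so for every finite stopping time $\tau$ and every $u > 0$,
\begin{equation}\label{eqn:Tropp}
\Pr\Big(\sum_{k \le \tau} (Y_k - A_k) \not\preceq u I\Big) \le D e^{-u}.
\end{equation}
For the rest of this section $n \ge 12$ is an integer, and $\ell = 12 \log n$.

\begin{lemma}\label{lem:conc}
Let $A$ be a sum of at most $n$ independent positive semidefinite matrices of norm at most $2$, in dimension at most $4n^2$. Then $\Pr(\rho(A, \E A) > 4\sqrt{\ell}) \le 8 n^{-9}$.
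\end{lemma}
\begin{proof}
For $|\theta| \le 1/2$, each summand $Y$ satisfies $\E e^{\theta Y} \preceq I + (\theta + 2\theta^2) \E Y$. Apply~\eqref{eqn:Tropp} with $u = \ell$ and $\theta = \pm 2^{-1}, \ldots, \pm 2^{-n}$. Outside an event of probability $8n^3 e^{-\ell} = 8n^{-9}$, the following holds for every unit vector $v$. With $a = v^\top A v$ and $b = v^\top (\E A) v \le 2n$,
\[
|a-b| \le 2\theta b + \ell/\theta, ~\text{for}~ \theta = 2^{-1}, \ldots, 2^{-n}.
\]
If $b \le 4\ell$, then $\theta = 1/2$ gives $|a-b| \le 6\ell$. Otherwise choose $\theta$ between $\frac12\sqrt{\ell/b}$ and $\sqrt{\ell/b}$, which gives $|a-b| \le 4\sqrt{\ell b}$. In both cases $|\sqrt a - \sqrt b| \le 4\sqrt\ell$.
\end{proof}

The next lemma is the main step. Once half of the summands have been replaced by a Gaussian vector, a small change of that vector makes up for the fluctuation of the quadratic variation of the other half.

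\begin{lemma}\label{lem:sum}
Let $(\xi_j, Q_j)$, $j = 1, \ldots, n$, be independent embedded pairs in dimension at most $4n^2$, with $\E[\|Q_j\| \one\{\|Q_j\| > 1\}] \le n^{-9}$. They can be coupled with $G \sim N(0, \sum_j \E Q_j)$ so that, for every vector $v$,
\[
\Pr\Big(\Big|\Big\langle v, \sum_{j=1}^n \xi_j - G\Big\rangle\Big| > C \ell^2 |v|\Big) \le n^{-6}.
\]
\end{lemma}
\begin{proof}
Put $\kappa = 5\sqrt\ell$. For a set of indices $J$, let $\xi_J$ and $Q_J$ be the sums over $J$, and let $\Sigma_J = \E Q_J$. Replacing each $Q_j$ by $Q_j \one\{\|Q_j\| \le 1\}$ changes $Q_J$ with probability at most $n^{-8}$, and changes its mean by at most $n^{-8}$ in norm. So Lemma~\ref{lem:conc} gives,
\begin{equation}\label{eqn:QJ}
\Pr(\rho(Q_J, \Sigma_J) > \kappa) \le 2n^{-8}.
\end{equation}
Next, split $J$ into $J_1$ and $J_2$ by independent fair coins. Since $\|\E Q_j\| \le 2$, Lemma~\ref{lem:conc} shows that with positive probability both $\Sigma_{J_1}$ and $\Sigma_{J_2}$ are within $\kappa$ of $\Sigma_J/2$. After exchanging the labels if necessary, we obtain a deterministic partition with,
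\begin{equation}\label{eqn:split}
|J_2| \le |J|/2, \quad \rho(\Sigma_{J_1}, \Sigma_{J_2}) \le 2\kappa.
\end{equation}

We prove by induction on $r$ that, whenever $|J| < 2^r$, there is a coupling of $\xi_J$ with $G_J \sim N(0, \Sigma_J)$ such that for every unit vector $v$,
\begin{equation}\label{eqn:induction}
\Pr(|\ip{v}{\xi_J - G_J}| > 60 r \ell) \le 3 r n^{-8}.
\end{equation}
The lemma is the case $r = \lceil \log_2 n \rceil + 1$. For $r = 0$ the set $J$ is empty. For the inductive step take the partition~\eqref{eqn:split}, and the coupling $(\xi_{J_2}, G_{J_2})$ provided for $r-1$. Independently, let $M$ be a martingale that embeds $(\xi_{J_1}, Q_{J_1})$. Define,
\[
K = \Sigma_J + 6\kappa^2 I, \quad \Omega_0 = \{\rho(Q_{J_1}, \Sigma_{J_1}) \le \kappa\}.
\]
For a unit vector $v$ write $b_i = v^\top \Sigma_{J_i} v$. On $\Omega_0$ we have,
\[
|v^\top Q_{J_1} v - b_1| \le 2\kappa\sqrt{b_1} + \kappa^2 \le 2\kappa\sqrt{b_2} + 5\kappa^2,
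\]
and hence,
\[
(\sqrt{b_2} - \kappa)^2 \le v^\top (K - Q_{J_1}) v \le (\sqrt{b_2} + 4\kappa)^2.
\]
Thus $Q_{J_1} \preceq K$ and $\rho(K - Q_{J_1}, \Sigma_{J_2}) \le 4\kappa$ on $\Omega_0$.

Stop $M$ at $T = \inf\{t : [M]_t \not\preceq K\}$. By continuity $[M]_T \preceq K$, and $T = \infty$ on $\Omega_0$. Draw a vector $U$ whose conditional law given $M$ is $N(0, K - [M]_T)$. On $\Omega_0$ we draw it jointly with $G_{J_2}$ according to Lemma~\ref{lem:gauss}, which is possible because $G_{J_2}$ is independent of $M$. On that event, given $M$, the vector $G_{J_2} - U$ is centered Gaussian with covariance at most $16\kappa^2 I$.

The process $\exp\{i \ip{\lambda}{M_{t \wedge T}} + \frac12 \lambda^\top [M]_{t \wedge T} \lambda\}$ is a bounded martingale, so,
\[
\E e^{i \ip{\lambda}{M_T + U}} = \E e^{i \ip{\lambda}{M_T} - \frac12 \lambda^\top (K - [M]_T) \lambda} = e^{-\frac12 \lambda^\top K \lambda}.
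\]
Therefore $M_T + U$ has exactly the law $N(0,K)$. We may write it as $G_J + \sqrt6 \kappa Z$, with $G_J \sim N(0, \Sigma_J)$ and $Z \sim N(0,I)$. On $\Omega_0$,
\[
\xi_J - G_J = (\xi_{J_2} - G_{J_2}) + (G_{J_2} - U) + \sqrt6 \kappa Z.
\]
For each of the last two terms, the probability that $\Omega_0$ holds and that its component along $v$ exceeds $4\kappa\sqrt{2\ell} \le 30\ell$ in absolute value is at most $2e^{-\ell}$. Together with~\eqref{eqn:QJ}, this proves~\eqref{eqn:induction}.
\end{proof}

To couple all partial sums at once we add time to the coordinates, through the familiar dyadic decomposition of an interval.

\begin{theorem}\label{thm:walk}
Let $(\xi_j, Q_j)$, $j = 1, \ldots, n$, be i.i.d.\ embedded pairs in dimension at most $n$. Suppose that $R$ is positive definite, and that $\Pr(Q_1 \not\preceq uR) \le n e^{-u}$ for all $u > 0$. Then the pairs can be coupled with i.i.d.\ vectors $Z_j \sim N(0, \E Q_1)$ so that, for every vector $v$,
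\[
\Pr\Big(\max_{k \le n} \Big|\Big\langle v, \sum_{j=1}^k (\xi_j - Z_j)\Big\rangle\Big| > C \ell^{7/2} \|v\|_R\Big) \le n^{-5}.
\]
\end{theorem}
\begin{proof}
After a linear change of variables, $R = I$. Let $L = \lceil \log_2 n \rceil + 1 \le \ell$. There are fewer than $4n$ dyadic subintervals of $\{1, \ldots, 2^{L-1}\}$. Let $a_j$ be the indicator vector of those that contain $j$, and let $b_k$ be the indicator vector of at most $L$ of them that partition $\{1, \ldots, k\}$. Then,
\[
|a_j|^2 = L, \quad |b_k|^2 \le L, \quad \ip{a_j}{b_k} = \one\{j \le k\}.
\]
The vectors $\hat\xi_j = (L\ell)^{-1/2} a_j \otimes \xi_j$ are embedded, with matrices $\hat Q_j$ of norm $\|Q_j\|/\ell$, and,
\[
\E[\|\hat Q_j\| \one\{\|\hat Q_j\| > 1\}] \le (1 + 1/\ell)\, n e^{-\ell} \le n^{-9}.
\]
Let $G$ be the vector that Lemma~\ref{lem:sum} couples with them. It has the law of $(L\ell)^{-1/2} \sum_j a_j \otimes Z_j$, so we may choose the $Z_j$ to make the two equal. Now,
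\[
\Big\langle v, \sum_{j=1}^k (\xi_j - Z_j)\Big\rangle = \Big\langle \sqrt{L\ell}\, b_k \otimes v, \sum_{j=1}^n \hat\xi_j - G\Big\rangle,
\]
and the test vector has norm at most $\ell^{3/2} |v|$. A union bound over $k$ finishes the proof.
\end{proof}

\section{A Brownian Approximation for Irreducible Finite State Markov Chains}

Write $m = |S| \ge 2$, and let $\Pr_x$ be the law of the chain with $X_1 = x$. For $A \subseteq S$ let $T_A = \inf\{k \ge 0 : X_{k+1} \in A\}$, omitting the braces for singletons, and set,
\[
h_y(x) = \E_x T_y, \quad H = \HitT(P) = \max_{x,y \in S} h_y(x) \ge 1.
\]
Conditioning on the first step, and using that the mean return time to $y$ is $1/\pi(y)$, we get $h_y - P h_y = 1 - \one_y/\pi(y)$. In particular $1/\pi(y) \le H + 1 \le 2H$. Summing along the trajectory gives,
\begin{equation}\label{eqn:decomp}
\frac{N_k(y)}{\pi(y)} - k = - M_k^y + h_y(X_{k+1}) - h_y(X_1),
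\end{equation}
where $M_k^y = \sum_{j=1}^k (h_y(X_{j+1}) - P h_y(X_j))$ is a martingale. Hence the covariance of $\eta$ is,
\begin{equation}\label{eqn:Gamma}
\begin{split}
\Gamma(y,z) &= \pi(h_y h_z) - \pi(P h_y \cdot P h_z) \\
&= \pi(h_y) + \pi(h_z) - h_y(z) - h_z(y) + 1 - \one\{y = z\}/\pi(y),
\end{split}
\end{equation}
and $\Gamma(y,y) \le 2H$.

We prepare the main theorem with two lemmas. The first one chooses the coordinates.

\begin{lemma}\label{lem:factor}
There are vectors $\varphi(x), w_y \in \R^m$ and numbers $c_y$ such that, for all $x, y \in S$,
\[
h_y(x) = c_y + \ip{\varphi(x)}{w_y}, \quad |\varphi(x)| \le 1, \quad |w_y| \le 2H(1 + \log m).
\]
\end{lemma}
\begin{proof}
For nonempty $A$ let $g_A(x,y) = \E_x[N_{T_A}(y)]/\pi(y)$. This decreases as $A$ grows, and $g_S = 0$. Optional stopping in~\eqref{eqn:decomp} gives,
\begin{equation}\label{eqn:Green}
g_z(x,y) = h_z(x) + h_y(z) - h_y(x),
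\end{equation}
so $0 \le g_A \le 2H$. Mark with a star the objects of the reversed chain, $P^*(x,y) = \pi(y) P(y,x)/\pi(x)$. Reversing the paths that avoid $A$ shows that $g_A(x,y) = g_A^*(y,x)$. For $z \notin A$, the strong Markov property of the two chains then gives,
\begin{align*}
g_A(x,y) - g_{A \cup \{z\}}(x,y) &= \Pr_x(T_z < T_A)\, g_A(z,y), \\
g_A(z,y) &= \Pr_y^*(T_z < T_A)\, g_A(z,z).
\end{align*}

List the states in a uniformly random order $z_1, \ldots, z_m$, and let $A_i = \{z_1, \ldots, z_i\}$. For $i \ge 2$ define the following functions of the order,
\[
\alpha_i(x) = \Pr_x(T_{z_i} < T_{A_{i-1}}), \quad \alpha_i^*(y) = \Pr_y^*(T_{z_i} < T_{A_{i-1}}), \quad \beta_i(y) = g_{A_{i-1}}(z_i, y).
\]
The identities above yield $0 \le \beta_i(y) \le 2H \alpha_i^*(y)$ and, by telescoping,
\begin{equation}\label{eqn:telescope}
h_y(x) = h_y(z_1) + h_{z_1}(x) - \sum_{i=2}^m \alpha_i(x) \beta_i(y).
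\end{equation}
The number $\alpha_i(x)$ is the probability of entering $A_i$ at $z_i$. Given the set $A_i$, the state $z_i$ is uniform in it, so $\alpha_i(x)$ has mean $1/i$. The same holds for $\alpha_i^*(y)$. Since both lie in $[0,1]$, their second moments are at most $1/i$.

Let $\lambda = \sum_{i=1}^m 1/i \le 1 + \log m$. In the $L^2$ space of $\R^m$-valued functions of the random order, define,
\begin{align*}
\varphi(x) &= \lambda^{-1/2} \big(h_{z_1}(x)/H, \alpha_2(x), \ldots, \alpha_m(x)\big), \\
w_y &= \lambda^{1/2} \big(H, -\beta_2(y), \ldots, -\beta_m(y)\big).
\end{align*}
Then $|\varphi(x)| \le 1$ and $|w_y| \le 2H\lambda$, and averaging~\eqref{eqn:telescope} over the order gives the required identity. Finally, project the $w_y$ onto the span of the $\varphi(x)$, whose dimension is at most $m$.
\end{proof}

We append coordinates that record the transitions, for use in Theorem~\ref{thm:pairs}. With $(e_{xz})$ the standard basis of $\R^{S \times S}$, let,
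\[
\psi(x,z) = (\varphi(z), e_{xz})/\sqrt2 \in \R^{m + m^2},
\]
so that $|\psi| \le 1$. Let $V(x)$ be the covariance of $\psi(x, X_2)$ under $\Pr_x$, and define,
\begin{gather*}
M_k = \sum_{j=1}^k \big(\psi(X_j, X_{j+1}) - \E[\psi(X_j, X_{j+1}) \mid X_j]\big), \\
\Sigma = \sum_{x \in S} \pi(x) V(x), \quad R = 8(I + H\Sigma).
\end{gather*}
By Lemma~\ref{lem:factor} and~\eqref{eqn:Gamma}, the vectors $v_y = \sqrt2 (w_y, 0)$ satisfy,
\begin{equation}\label{eqn:vy}
\ip{v_y}{M_k} = M_k^y, \quad v_y^\top \Sigma v_z = \Gamma(y,z), \quad \|v_y\|_R \le C H \log m.
\end{equation}

\begin{lemma}\label{lem:excursion}
Let $X_1 = o$, and let $0 = \tau_0 < \tau_1 < \ldots$ be the times $k$ with $X_{k+1} = o$. The sequence $M_k$ extends to a continuous martingale whose increment processes over the intervals $[\tau_{j-1}, \tau_j]$ are i.i.d. With $Q = [M]_{\tau_1}$, the pair $(M_{\tau_1}, Q)$ is embedded, $\E Q = \Sigma/\pi(o)$, and for all $u > 0$,
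\[
\Pr(\tau_1 > 2Hu ~\text{or}~ Q \not\preceq uR) \le 3m^2 e^{-u}.
\]
\end{lemma}
\begin{proof}
We generate a transition from $x$ by a neutral Wright--Fisher diffusion started at $p_0 = P(x, \cdot)$. This is a continuous martingale $p_t$ in the probability simplex with $d[p]_t = \Lambda_t\, dt$, where $\Lambda_t = \diag(p_t) - p_t p_t^\top$, see Chapter 10 of~\cite{EK86}. By It\^o's formula $e^t \Lambda_t$ is a martingale. So $\Lambda_\infty = 0$, and $p_\infty$ is a point mass at a state with law $P(x, \cdot)$, which we take as the next state.

The martingale $\sum_z p_t(z) \psi(x,z)$ has total quadratic variation $q = \int_0^\infty V_t\, dt$, where $V_t$ is the covariance of $\psi(x, \cdot)$ under $p_t$. We have $\tr V_t \le 1$ and $\E[V_{t+s} \mid \calF_t] = e^{-s} V_t$. Therefore $\E q = V(x)$, and $\E[\int_t^\infty \tr V_s\, ds \mid \calF_t] \le 1$. Writing the $j$-th power of this integral as an iterated integral bounds its conditional mean by $j!$, and thus $\E[e^{\tr q/2} \mid \calF_t] \le 2e^{t/2}$. Since $e^{q/2} \preceq I + \frac12 e^{\tr q/2} q$, we obtain,
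\begin{equation}\label{eqn:WF}
\E e^{q/2} \preceq I + \int_0^\infty e^{t/2} \E V_t\, dt = I + 2V(x).
\end{equation}

Run a fresh diffusion for the $k$-th transition, and compress its time axis deterministically into $[k-1, k]$. This defines the continuous extension of $M$, and its excursions are i.i.d.\ by the strong Markov property. Since $\E N_{\tau_1}(y) = \pi(y)/\pi(o)$, we get $\E Q = \Sigma/\pi(o)$, which also gives boundedness in $L^2$ up to time $\tau_1$.

Let $\zeta = \max_y N_{\tau_1}(y)/\pi(y)$, so that $\tau_1 \le \zeta$ and $\sum_{k \le \tau_1} V(X_k) \preceq \zeta \Sigma$. For $y \ne o$, the count $N_{\tau_1}(y)$ is dominated by a geometric variable on $\{1, 2, \ldots\}$ with mean $\pi(y) g_o(y,y) \le 2H\pi(y)$. Such a variable exceeds $u$ times its mean with probability at most $e^{1-u}$. Also $N_{\tau_1}(o) = 1 \le 2H\pi(o)$. Hence $\Pr(\zeta > 2Hu) \le 3m e^{-u}$. By~\eqref{eqn:Tropp} and~\eqref{eqn:WF},
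\[
\Pr(Q \not\preceq 4\zeta\Sigma + 2uI) \le (m + m^2) e^{-u}.
\]
The claim follows because $m^2 + 4m \le 3m^2$.
\end{proof}

\begin{theorem}\label{thm:main}
There is a universal constant $C_0$ with the following property. For every irreducible chain on a finite set $S$ with $|S| \ge 2$, every initial distribution, and every $\delta \in (0,1)$, the chain can be coupled with a Brownian motion $W$ in $\R^S$ of covariance $\Gamma$ so that,
\[
\Pr\left(\max_{y \in S} \left|\frac{N_k(y)}{\pi(y)} - k - W_k(y)\right| \le C_0 \HitT(P) \log^{9/2} \frac{k|S|}{\delta} ~\text{for all}~ k \ge 1\right) \ge 1 - \delta.
\]
\end{theorem}
\begin{proof}
First fix a starting state $o$ and a horizon $n \ge 3m^2$, and let $\ell = 12 \log n$. We construct a Brownian motion $\tilde B$ of covariance $\Sigma$ such that, for every vector $v$,
\begin{equation}\label{eqn:horizon}
\Pr\Big(\max_{k \le n} |\langle v, M_k - \tilde B(k)\rangle| > C \ell^{7/2} \|v\|_R\Big) \le n^{-4}.
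\end{equation}

\emph{Step 1: excursion time.} Let $s_j = j/\pi(o)$. By Lemma~\ref{lem:excursion} and Theorem~\ref{thm:walk}, there is a Brownian motion $B$ of covariance $\Sigma$ such that for each $v$, with probability at least $1 - n^{-5}$,
\begin{equation}\label{eqn:first}
\max_{j \le n} |\langle v, M_{\tau_j} - B(s_j)\rangle| \le C \ell^{7/2} \|v\|_R.
\end{equation}
Real time is itself a coordinate of this walk. Indeed, \eqref{eqn:decomp} with $y = o$ and $k = \tau_j$ reads,
\begin{equation}\label{eqn:clock}
\tau_j = s_j + \langle v_o, M_{\tau_j}\rangle.
\end{equation}

\emph{Step 2: real time.} The real Brownian motion $b(s) = \ip{v_o}{B(s)}$ has variance $\Gamma(o,o) \le 2H$ per unit time. Guided by~\eqref{eqn:clock}, define,
\[
\gamma_k = \inf\{s \ge 0 : s + b(s) = k\}.
\]
For $u \ge 1$ we have $\Pr(\gamma_1 > 8Hu) \le \Pr(b(8Hu) \le -7Hu) \le e^{-u}$, and optional stopping gives $\E \gamma_1 = 1$. By the strong Markov property, the pairs,
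\[
\big(B(\gamma_k) - B(\gamma_{k-1}),\ (\gamma_k - \gamma_{k-1})\Sigma\big), \quad k = 1, \ldots, n,
\]
are i.i.d.\ and embedded. They satisfy the hypothesis of Theorem~\ref{thm:walk} with the same $R$. So there is a Brownian motion $\tilde B$ of covariance $\Sigma$ such that for each $v$, with probability at least $1 - n^{-5}$,
\begin{equation}\label{eqn:second}
\max_{k \le n} |\langle v, B(\gamma_k) - \tilde B(k)\rangle| \le C \ell^{7/2} \|v\|_R.
\end{equation}

\emph{Step 3: comparing the clocks.} Fix $v \ne 0$. A real continuous martingale $Y$ started at zero satisfies $\Pr(\sup |Y| \ge r, [Y]_\infty \le c) \le 2e^{-r^2/(2c)}$. With Lemma~\ref{lem:excursion}, this shows that for each $j$, outside an event of probability $(n+2)e^{-\ell}$,
\begin{equation}\label{eqn:within}
\tau_{j+1} - \tau_j \le 2H\ell, \quad \sup_{\tau_j \le t \le \tau_{j+1}} |\langle v, M_t - M_{\tau_j}\rangle| \le 2\ell \|v\|_R.
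\end{equation}
For $a > 0$, a real Brownian motion of variance $\sigma^2$ ever exceeds the line $at + \sigma^2 \ell/(2a)$ with probability at most $e^{-\ell}$. We apply this with both signs, forwards and backwards from $s_j$. For $b$ we take $a = 1/2$. For $\ip{v}{B}$, whose variance is at most $\|v\|_R^2/H$, we take $a = \|v\|_R/(H\ell)$. Outside an event of probability $8e^{-\ell}$ we get, for all $s \ge 0$,
\begin{align}
|b(s) - b(s_j)| &\le |s - s_j|/2 + 2H\ell, \label{eqn:mod1} \\
|\ip{v}{B(s) - B(s_j)}| &\le \big(|s - s_j|/(H\ell) + \ell^2\big) \|v\|_R. \label{eqn:mod2}
\end{align}
Assume~\eqref{eqn:first} for $v$ and for $v_o$, \eqref{eqn:second} for $v$, and~\eqref{eqn:within}--\eqref{eqn:mod2} for $0 \le j \le n$. The excluded event has probability at most $3n^{-5} + (n+1)(n+10)n^{-12} \le n^{-4}$.

Given $k \le n$, choose $j \le n$ with $\tau_j \le k < \tau_{j+1}$. By~\eqref{eqn:vy}, \eqref{eqn:first}, \eqref{eqn:clock} and~\eqref{eqn:within},
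\[
|s_j + b(s_j) - k| \le C H \ell^{9/2}.
\]
Since $\gamma_k + b(\gamma_k) = k$, inequality~\eqref{eqn:mod1} gives $|\gamma_k - s_j| \le C H \ell^{9/2}$. Now write,
\[
M_k - \tilde B(k) = (M_k - M_{\tau_j}) + (M_{\tau_j} - B(s_j)) + (B(s_j) - B(\gamma_k)) + (B(\gamma_k) - \tilde B(k)).
\]
By~\eqref{eqn:within}, \eqref{eqn:first}, \eqref{eqn:mod2} and~\eqref{eqn:second}, respectively, the inner product of each term with $v$ is at most $C \ell^{7/2} \|v\|_R$ in absolute value. This proves~\eqref{eqn:horizon}.

\emph{Step 4: all times.} Divide the transitions into consecutive blocks of lengths $n_0 = \lceil 3m^2/\delta \rceil$ and $n_{i+1} = n_i^2$. Conditionally on everything constructed so far, couple block $i$ with a Brownian path of duration $n_i$ as in~\eqref{eqn:horizon}, taking for $o$ the first state of the block. The law of this Brownian path does not depend on $o$. The paths are therefore independent, and they concatenate to a single Brownian motion $\tilde B$.

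If $k$ lies in block $i$, then $n_i \le \max\{n_0, k^2\}$, and the error bounds of the blocks $0, \ldots, i$ form a geometric progression. Let $\mathcal V$ be any fixed set of at most $3m^2$ vectors. With probability at least $1 - \sum_i n_i^{-3} \ge 1 - \delta$,
\begin{equation}\label{eqn:alltimes}
|\langle v, M_k - \tilde B(k)\rangle| \le C \|v\|_R \log^{7/2}(km/\delta), ~\text{for all}~ k \ge 1 ~\text{and}~ v \in \mathcal V.
\end{equation}
Take $\mathcal V = \{v_y : y \in S\}$ and $W_t(y) = -\langle v_y, \tilde B(t)\rangle$. The theorem follows from~\eqref{eqn:decomp} and~\eqref{eqn:vy}.
\end{proof}

The maximum hitting time cannot be replaced by a parameter of smaller order, for any chain and in any part of the trajectory.

\begin{theorem}\label{thm:lower}
For every irreducible chain with $|S| \ge 2$, every initial distribution, every coupling with a Brownian motion $W$ in $\R^S$ of any covariance, and every integer $k_0 \ge 0$,
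\[
\Pr\left(\max_{k_0 \le k \le k_0 + 10H}\, \max_{y \in S} \left|\frac{N_k(y)}{\pi(y)} - k - W_k(y)\right| \ge \frac{H}{640}\right) \ge \frac18.
\]
\end{theorem}
\begin{proof}
Choose $x, y$ with $h_y(x) = H$, and let $t = \lceil H/4 \rceil \le H$. The Markov property gives $H \le 2t - 2 + H \Pr_x(T_y > 2t-2)$, so $\Pr_x(T_y > 2t-2) \ge 1/2$. From any state, the chain reaches $x$ within $8t$ transitions with probability at least $1/2$. Hence, with probability at least $1/4$, some $2t-1$ consecutive terms of $X_{k_0+1}, \ldots, X_{k_0+10t}$ differ from $y$. In that case $N_k(y)$ is constant on one of the ten intervals $[k_0 + it, k_0 + (i+1)t]$, $i = 0, \ldots, 9$.

If in addition the error in the statement is at most $t/160$, then the increment $G$ of $W(y)$ over that interval satisfies $|G + t| \le t/80$. This is impossible if $W(y)$ has variance zero. Otherwise, a centered Gaussian density at a point $s$ is at most $1/(4|s|)$, whatever the variance. So for each fixed interval the event has probability at most $(t/40)/(2t) = 1/80$. The error therefore exceeds $t/160 \ge H/640$ with probability at least $1/4 - 10/80$.
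\end{proof}

\begin{example}
On the $m$-cycle, move clockwise with probability $p$ and counterclockwise otherwise, so that $\pi$ is uniform. For $p = 1/2$ we have $H = \lfloor m^2/4 \rfloor$, and the counts $N_k(y)$ are approximated within $C m \log^{9/2}(km/\delta)$. For $p > 1/2$, comparison with the walk on the integers gives $H \le m/(2p-1)$, and the error is at most,
\[
\frac{C_0}{2p-1} \log^{9/2} \frac{km}{\delta}.
\]
For fixed $p \in (1/2, 1)$ this is polylogarithmic, although the chain is periodic for even $m$ and needs order $m^2$ steps to mix for odd $m$.
\end{example}

\begin{example}
On $\{0, \ldots, d\}$, let the chain move from $x > 0$ to $x - 1$. From $0$ it jumps to $d$ with probability $1/2$, and otherwise to a uniform point of $\{1, \ldots, d\}$. Then $H \le 3d + 2$ and $\pi(y) \le 2/d$, so the error in the counts is again polylogarithmic. If $U_1, U_2, \ldots$ are the targets of the jumps, then the first $j$ excursions from $0$ visit $y$ exactly $\sum_{i \le j} \one\{U_i \ge y\}$ times. Up to a change of clock this is the sequential empirical distribution function, which~\cite{KMT75} approximates within order $\log^2 j$.
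\end{example}

\begin{remark}
We do not claim that the exponent $9/2$ is optimal. Some growth in $k$ is necessary whenever $\Gamma(y,y) > 0$ for some $y$, since $k + W_k(y)$ then makes arbitrarily large downward moves while $N_k(y)$ never decreases.
\end{remark}

The transition counts $N_k(x,z) = \sum_{j=1}^k \one\{X_j = x, X_{j+1} = z\}$ could be treated by passing to the chain of pairs, as is done in~\cite{Moulos20}. However, a single rare transition makes the hitting time of that chain large. The extra coordinates of $\psi$ let us keep $\HitT(P)$.

\begin{theorem}\label{thm:pairs}
In the setting of Theorem~\ref{thm:main}, let $\pi^{(2)}(x,z) = \pi(x) P(x,z)$. The chain can be coupled with a Brownian motion $W^{(2)}$ in $\R^{S \times S}$ so that, with probability at least $1 - \delta$, for all $k \ge 1$ and $x, z \in S$,
\[
\left|N_k(x,z) - k \pi^{(2)}(x,z) - W_k^{(2)}(x,z)\right| \le C \left(1 + \HitT(P)\, \pi^{(2)}(x,z)\right) \log^{9/2} \frac{k|S|}{\delta}.
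\]
\end{theorem}
\begin{proof}
The vectors $v_{xz} = \sqrt2 (0, e_{xz})$ satisfy,
\[
\ip{v_{xz}}{M_k} = N_k(x,z) - P(x,z) N_k(x), \quad \|v_{xz}\|_R^2 \le 8\big(2 + H \pi^{(2)}(x,z)\big).
\]
Add them to $\mathcal V$ in~\eqref{eqn:alltimes}, and set $W_t^{(2)}(x,z) = \pi^{(2)}(x,z) W_t(x) + \langle v_{xz}, \tilde B(t)\rangle$.
\end{proof}

For $f : S \to \R$ write $\eta(f) = \sum_y \pi(y) f(y) \eta(y)$. The variance of $\eta(f)$ is the limiting variance in the central limit theorem for $f$. For $t > 0$ define the multiple cover time,
\[
T_{\mathrm{cov}}(t) = \min\{k : N_k(y) \ge t \pi(y) ~\text{for all}~ y \in S\}.
\]

\begin{corollary}\label{cor:lln}
Let the initial distribution be arbitrary, and let $k \ge 2$. For every nonempty class $\calG$ of functions with $\pi(|f|) \le 1$,
\[
\left|\, \E \sup_{f \in \calG} \Big|\frac1k \sum_{j=1}^k f(X_j) - \pi(f)\Big| - \frac{1}{\sqrt k} \E \sup_{f \in \calG} |\eta(f)| \,\right| \le \frac{C H \log^{9/2}(k|S|)}{k}.
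\]
Moreover, for $t > 0$, $\delta \in (0,1)$ and $\Delta = C_0 H \log^{9/2}(k|S|/\delta)$,
\[
\Pr\left(\max_y \eta(y) \le \frac{k - t - \Delta}{\sqrt k}\right) - \delta \le \Pr(T_{\mathrm{cov}}(t) \le k) \le \Pr\left(\max_y \eta(y) \le \frac{k - t + \Delta}{\sqrt k}\right) + \delta.
\]
\end{corollary}
\begin{proof}
For the first claim apply Theorem~\ref{thm:main} with $\delta = 1/k$. We always have $|N_k(y)/\pi(y) - k| \le 2Hk$. Since $m \le 2H$, we also have $\E \max_y W_k(y)^2 \le 2Hkm \le 4H^2 k$. By the Cauchy--Schwarz inequality, the exceptional event contributes at most $4H$ to the expectation of $\max_y |N_k(y)/\pi(y) - k - W_k(y)|$. It remains to use,
\begin{equation}\label{eqn:linear}
\sum_{j=1}^k f(X_j) - k\pi(f) = \sum_{y \in S} \pi(y) f(y) \left(\frac{N_k(y)}{\pi(y)} - k\right).
\end{equation}
The second claim follows from Theorem~\ref{thm:main}, because $T_{\mathrm{cov}}(t) \le k$ exactly when $\min_y N_k(y)/\pi(y) \ge t$, and $-W_k$ has the law of $\sqrt k \eta$.
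\end{proof}

To see when the Gaussian term dominates, suppose that $P(y,y) \ge 1/2$ for all $y$, and let $c(y,z) = h_y(z) + h_z(y)$ be the commute time. For $y \ne z$, \eqref{eqn:Green} gives $\pi(y) c(y,z) = \E_y N_{T_z}(y) \ge 2$. Hence by~\eqref{eqn:Gamma},
\[
\E(\eta(y) - \eta(z))^2 = 2c(y,z) - \frac{1}{\pi(y)} - \frac{1}{\pi(z)} \in [c(y,z), 2c(y,z)],
\]
and so $\E \max_y |\eta(y)| \ge \sqrt H/3$. Taking $\calG = \{\one_y/\pi(y) : y \in S\}$, we conclude that along any sequence of such chains, reversible or not,
\[
\E \max_{y \in S} \left|\frac{N_k(y)}{k\pi(y)} - 1\right| = (1 + o(1)) \frac{\E \max_y |\eta(y)|}{\sqrt k}, ~\text{whenever}~ \frac{k}{H \log^9(k|S|)} \to \infty.
\]

\section{Markovian Multi-Armed Bandits}

\subsection{Setup}

Each arm $a \in \{1, \ldots, K\}$ is a chain on $S$ with an irreducible transition probability matrix $P_a$, a stationary distribution $\pi_a$, and a limiting Gaussian vector $\eta_a$. A pull reveals the current state of the arm and advances it by one step. The other arms do not move. This is the rested model of~\cite{Moulos20}, here with observed states and arbitrary initial distributions.

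The reward function is not known while we sample. It belongs to a class $\calG$ of functions from $S$ to $[0,1]$, and it may be chosen afterwards by someone who has seen the data. Our bound involves the quantities,
\[
w = \max_a \E \sup_{f \in \calG} |\eta_a(f)|, \quad \sigma^2 = \max_a \sup_{f \in \calG} \var(\eta_a(f)), \quad H_* = \max_a \HitT(P_a).
\]

\subsection{Approximate Best Arm Identification}

Pull every arm $n$ times. For $f \in \calG$, let $\bar Y_a(f)$ be the average of $f$ over the observed states of arm $a$, and recommend an arm $\hat a(f)$ that maximizes it.

\begin{theorem}
Let $\epsilon > 0$ and $\delta \in (0,1)$. If,
\[
n \ge \max\left\{\frac{16}{\epsilon^2} \left(w + \sigma \sqrt{2 \log \frac{2K}{\delta}}\right)^2,\ \frac{4 C_0 H_*}{\epsilon} \log^{9/2} \frac{2Kn|S|}{\delta}\right\},
\]
then with probability at least $1 - \delta$,
\[
\pi_{\hat a(f)}(f) \ge \max_a \pi_a(f) - \epsilon, ~\text{for all}~ f \in \calG.
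\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} to arm $a$ with confidence parameter $\delta/(2K)$, and realize $\eta_a$ as $W_n/\sqrt n$. By~\eqref{eqn:linear}, outside an event of probability $\delta/(2K)$,
\[
\sup_{f \in \calG} |\bar Y_a(f) - \pi_a(f)| \le \frac{1}{\sqrt n} \sup_{f \in \calG} |\eta_a(f)| + \frac{\epsilon}{4}.
\]
By Gaussian concentration, the supremum on the right exceeds $w + \sigma\sqrt{2u}$ with probability at most $e^{-u}$. Take $u = \log(2K/\delta)$ and a union bound over the arms. With probability at least $1 - \delta$, every $\bar Y_a(f)$ is then within $\epsilon/2$ of $\pi_a(f)$, which implies the claim.
\end{proof}

The term of order $\epsilon^{-2}$ depends only on the limiting Gaussian vectors, while the hitting time appears at order $\epsilon^{-1}$, up to logarithms. Since $\Gamma(y,y) \le 2H$, both $w^2$ and $\sigma^2$ are at most $2H_*$, even when $\calG$ contains every function from $S$ to $[0,1]$. Up to logarithms, $K H_*/\epsilon^2$ samples therefore serve all reward functions at once for $\epsilon \le 1$, whereas the analysis in~\cite{Moulos20} uses $K H_*^2/\epsilon^2$ samples for one.

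\begin{thebibliography}{99}

\bibitem[Bashtova and Shashkin, 2022]{BS22}
Bashtova, E. and Shashkin, A. (2022). Strong Gaussian approximation for cumulative processes. \emph{Stochastic Process. Appl.}, 150.

\bibitem[Bolthausen, 1982]{Bolthausen82}
Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.}, 10.

\bibitem[Cattaneo et~al., 2022]{CMU22}
Cattaneo, M.~D., Masini, R.~P., and Underwood, W.~G. (2022). Yurinskii's coupling for martingales. arXiv:2210.00362.

\bibitem[Chan et~al., 2021]{CDL21}
Chan, S.~O., Ding, Q., and Li, S.~H. (2021). Learning and testing irreducible Markov chains via the $k$-cover time. In \emph{Algorithmic Learning Theory}.

\bibitem[Chernozhukov et~al., 2026]{CCKK26}
Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

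\bibitem[Ding et~al., 2012]{DLP12}
Ding, J., Lee, J.~R., and Peres, Y. (2012). Cover times, blanket times, and majorizing measures. \emph{Ann. of Math.}, 175.

\bibitem[Einmahl, 1989]{Einmahl89}
Einmahl, U. (1989). Extensions of results of Koml\'os, Major, and Tusn\'ady to the multivariate case. \emph{J. Multivariate Anal.}, 28.

\bibitem[Eisenbaum and Kaspi, 2009]{EK09}
Eisenbaum, N. and Kaspi, H. (2009). On permanental processes. \emph{Stochastic Process. Appl.}, 119.

\bibitem[Eisenbaum et~al., 2000]{EKMRS00}
Eisenbaum, N., Kaspi, H., Marcus, M.~B., Rosen, J., and Shi, Z. (2000). A Ray--Knight theorem for symmetric Markov processes. \emph{Ann. Probab.}, 28.

\bibitem[Eldan et~al., 2020]{EMZ20}
Eldan, R., Mikulincer, D., and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.}, 48.

\bibitem[Ethier and Kurtz, 1986]{EK86}
Ethier, S.~N. and Kurtz, T.~G. (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.

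\bibitem[Fuchs and Caves, 1995]{FC95}
Fuchs, C.~A. and Caves, C.~M. (1995). Mathematical techniques for quantum communication theory. \emph{Open Syst. Inf. Dyn.}, 3.

\bibitem[Koml\'os et~al., 1975]{KMT75}
Koml\'os, J., Major, P., and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete}, 32.

\bibitem[Matthews, 1988]{Matthews88}
Matthews, P. (1988). Covering problems for Markov chains. \emph{Ann. Probab.}, 16.

\bibitem[Merlev\`ede and Rio, 2015]{MR15}
Merlev\`ede, F. and Rio, E. (2015). Strong approximation for additive functionals of geometrically ergodic Markov chains. \emph{Electron. J. Probab.}, 20.

\bibitem[Moulos, 2020]{Moulos20}
Moulos, V. (2020). A Hoeffding inequality for finite state Markov chains and its applications to Markovian bandits. In \emph{IEEE International Symposium on Information Theory}.

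\bibitem[Olkin and Pukelsheim, 1982]{OP82}
Olkin, I. and Pukelsheim, F. (1982). The distance between two random vectors with given dispersion matrices. \emph{Linear Algebra Appl.}, 48.

\bibitem[Pengel et~al., 2024]{PYZ24}
Pengel, A., Yang, J., and Zhou, Z. (2024). Gaussian approximation and output analysis for high-dimensional MCMC. arXiv:2407.05492.

\bibitem[Su and Sun, 2026]{SS26}
Su, Z.-Y. and Sun, X. (2026). Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.

\bibitem[Tropp, 2011]{Tropp11}
Tropp, J.~A. (2011). Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.}, 16.

\bibitem[Zaitsev, 1998]{Zaitsev98}
Zaitsev, A.~Yu. (1998). Multidimensional version of the results of Koml\'os, Major and Tusn\'ady for vectors with finite exponential moments. \emph{ESAIM Probab. Stat.}, 2.

\bibitem[Zhai, 2018]{Zhai18}
Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields}, 170.

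\end{thebibliography}

\end{document}
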